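\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ot}{\widetilde{O}}
\newcommand{\CP}{C^{\mathsf P}}
\newcommand{\CL}{C^{\mathsf L}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Minimax and Gap-Dependent Regret for Reinforcement Learning\\
with Adversarial Losses and Unknown Transition Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $T$ episodic Markov decision processes with $S$ states, $A$ actions and horizon $L$, observed through bandit feedback. The losses are arbitrary, and the transitions deviate from a common one by a total of $\CP$. Jin et al.\ (2023) obtain regret $\ot(LS\sqrt{AT}+LS^4A\,\CP)$ for this problem. They also give a gap-dependent bound when $\CP$ is known, and ask whether this knowledge is necessary. We show that it is not, and we improve both bounds. One polynomial-time algorithm, which is not told $\CP$, has expected regret
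\[
\ot\Big(\min\big\{L\sqrt{SAT},\ U+\sqrt{U\CL}\big\}+L^2S^2A\,\CP+L^{5/2}S^3A^{3/2}\Big).
\]
The second branch applies under the standard gap condition with loss corruption $\CL$, and $U$ is the sum of $L^2/\Delta(s,a)$ over suboptimal pairs. The rate $L\sqrt{SAT}$ is minimax optimal and was previously known only for $\CP=0$. The coefficient $U$ is smaller than that of Jin et al.\ by a factor of at least $SA$. Earlier best-of-both-worlds algorithms reach it only for a known transition, so the result is new even when $\CP=0$.
\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP), the loss function may change arbitrarily between episodes, and the learner competes with the best fixed policy \cite{EKM09}. For a fixed unknown transition and bandit feedback, the bound $\ot(LS\sqrt{AT})$ of \cite{JJLSY20} stood for six years. After the advance of \cite{KNCD26}, Li and Tsuchiya \cite{LT26} and Zhang \cite{Z26} recently reduced it to $\ot(L\sqrt{SAT})$, which matches the lower bound \cite{JABJ18,DMKV21}.

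These results need the transition to stay fixed. If it may change freely, the problem is computationally hard \cite{ABKSS13} and the regret is exponential in $L$ \cite{TWYS21}. Jin, Liu, Rouyer, Chang, Wei and Luo \cite{JLRCWL23} showed that one can nevertheless pay only an additive price, proportional to the total corruption $\CP$ of the transitions. They also showed that $\sqrt T$ can be replaced by a gap-dependent polylogarithmic term when the losses are benign. Their leading terms, however, carry extra factors of $S$. Moreover, their gap-dependent algorithm must be given $\CP$, because their way of adapting to $\CP$ costs $\sqrt T$ by itself. Removing this requirement is the open problem with which their paper ends. We therefore ask: \emph{can one algorithm, without knowing $\CP$, have both a minimax optimal leading term and a gap-dependent bound?}

The answer is yes, and we reach it in three steps.

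\begin{enumerate}[leftmargin=*]
\item Section~\ref{sec:known} treats known $\CP$ and obtains the leading term $L\sqrt{SAT}$. The algorithm stores its cumulative regret estimates as vectors and keeps them inside a \emph{second-order cone}. This protects the estimates against all small first-order errors in the importance weights at once, at a cost that does not depend on the dimension. A second mode of the same algorithm has a regret bound that the learner can compute from its own actions.

\item Section~\ref{sec:unknown} removes the knowledge of $\CP$. The overhead of our master algorithm is governed by this observable bound and by the \emph{disagreement} among the base policies, so it can be far below $\sqrt T$.

\item Section~\ref{sec:gap} shows that the same algorithm has regret $\ot(U+\sqrt{U\CL})$ plus the same additive terms under the gap condition, where $U=\sum_s\sum_{a\ne\pi^\star(s)}L^2/\Delta(s,a)$. This settles the open problem of \cite{JLRCWL23}.
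\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Worst case & Gap coefficient & Coefficient of $\CP$ & Needs $\CP$\\
\midrule
\cite[Sections 3--4]{JLRCWL23} & $LS\sqrt{AT}$ & none & $LS^4A$ & no\\
\cite[Section 5]{JLRCWL23} & $L^2SA\sqrt T$ & $SA\,U+L^3S^2A/\Delta_{\min}$ & $L^2S^4A^2$ & yes\\
\cite{DWZ23a,LTY26b} & $L^2S\sqrt{AT}$ & $L^4S^2A/\Delta_{\min}$ & only $\CP=0$ & --\\
\cite{LT26,Z26} & $L\sqrt{SAT}$ & none & only $\CP=0$ & --\\
Theorem~\ref{thm:main} & $L\sqrt{SAT}$ & $U$ & $L^2S^2A$ & no\\
\bottomrule
\end{tabular}
\caption{Bounds for unknown transitions and bandit feedback, without logarithmic factors and additive polynomials in $L,S,A$. Note that $L<S$.}
\end{table}

The improvement has three limits. Our logarithmic factors are larger: $U$ is multiplied by $\log^6T$, against $\log^2T$ in \cite{JLRCWL23}. Our bounds hold in expectation, like those of \cite{JLRCWL23,Z26}, whereas \cite{LT26} holds with high probability. Finally, our additive term $L^{5/2}S^3A^{3/2}$ is smaller than those of \cite{LT26} and \cite[Section 5]{JLRCWL23}, but it exceeds the term $LS^4A$ of \cite[Section 3]{JLRCWL23} when $L^3A>S^2$.

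\paragraph{Related Work}
The closest work is \cite{JLRCWL23}, whose model and regret we adopt. Corruption-robust reinforcement learning \cite{LSSS21,WDZ22} starts from a stochastic MDP and pays linearly for corrupted losses, so its bounds are vacuous for arbitrary losses. In that model, \cite{WDZ22} adapts to unknown corruption with a bound in terms of the gap between the best two policies. The black-box reduction of \cite{DWZ23b} also uses gaps between policies, which can be much smaller than the action gaps $\Delta(s,a)$. Other models of adversarial transitions are studied in \cite{SLM26,WJSZ26}.

For $\CP=0$, the algorithms of \cite{KNCD26,LT26} correct their importance weights using later episodes, and that of \cite{Z26} holds the policy fixed over blocks. Ours uses neither delays nor blocks, and its policy need not move slowly. This is what lets it use the large learning rates behind gap-dependent bounds. Best-of-both-worlds bounds for a fixed unknown transition \cite{JHL21,DWZ23a,LTY26b} contain a term of order at least $S^2/\Delta_{\min}$. The coefficient $U$ was obtained for a known transition in \cite{DWZ23a,LTY26a}. For purely stochastic MDPs with unique optimal actions, Xu, Ma and Du \cite{XMD21} removed the $S/\Delta_{\min}$ term by using Monte Carlo returns, and our second mode follows that idea. Other borrowed tools are credited where they appear.

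\section{Preliminaries}\label{sec:prelim}

The $S$ states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, and there are $A\ge2$ actions. Sums over states exclude $s_L$. An \emph{edge} is a triple $e=(s,a,s')$ with $s'$ in the layer after $s$. The set $W$ of edges satisfies $SA/2\le|W|\le S^2A$. We write $P(e)$ for $P(s'|s,a)$.

Transitions $P_t$ and losses $\ell_t(s,a)\in[0,1]$, for $t\le T$, are chosen before the interaction. The losses may be random, in which case we condition on them until the last step of Appendix~\ref{app:unknown}. In episode $t$ the learner runs a policy $\pi_t$ under $P_t$. It sees the edges $e_k=(s_k,a_k,s_{k+1})$, $k<L$, of its trajectory and the losses along them. Let $\I_t(s)$ and $\I_t(s,a)$ indicate visits in episode $t$. Let $q^{P',\pi}(s,a)$ be the probability that $\pi$ visits $(s,a)$ under $P'$, and put $\ell_t(\pi)=\langle q^{P_t,\pi},\ell_t\rangle$. The regret is
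\[
\Reg_T=\max_\pi\ \E\Big[\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\Big].
\]
We assume $T\ge S^2A$, since otherwise the trivial bound $LT$ implies our results. The notation $O(\cdot)$ hides absolute constants, and $\ot(\cdot)$ also hides logarithms. Throughout,
\[
\iota=\ln T,\quad K=|W|\,(1+\lfloor\log_2T\rfloor),\quad \eps_0=\frac1{8\sqrt{LK}},\quad \beta_0=L^{5/2}K^{3/2}\iota,\quad\beta_1=L^2K .
\]
Thus $\beta_0=\ot(L^{5/2}S^3A^{3/2})$ and $\beta_1=\ot(L^2S^2A)$. Since $K\ge L$, we have $\eps_0\le1/(8L)$ and $L\iota\beta_1\le\beta_0$.

\paragraph{Corruption of the Transitions}
As in \cite{JLRCWL23}, let
\[
C_t=\sum_{k<L}\ \max_{s\in\mathcal S_k,\,a}\|P_t(\cdot|s,a)-P(\cdot|s,a)\|_1\le 2L,\qquad \CP=\sum_{t=1}^TC_t,
\]
where the reference transition $P$ is chosen to minimize $\CP$. Replace $P_t$ by $P$ one layer at a time. This shows that, for every policy $\pi$ and every function $f$ of the trajectory,
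\begin{equation}\label{eq:swap}
\big|\E_{P_t,\pi}[f]-\E_{P,\pi}[f]\big|\le C_t\|f\|_\infty .
\end{equation}

\paragraph{Relative Estimates of the Transition}
Whenever the number of traversals of $e=(s,a,s')$ reaches a power of two $n=2^r$, we set
\[
r(e)=r,\qquad \widehat P(e)=\frac{n}{\text{number of visits to }(s,a)},\qquad \eps(e)=12\sqrt{\iota/n}+\theta/n .
\]
Here $\theta\ge1$ is a guess of the corruption, and initially $\eps(e)=\infty$. A subscript $t$ denotes the value at the start of episode $t$. The number $\eps_t(e)$ is meant to bound the relative error of $\widehat P_t(e)$. We call $e$ \emph{known} if $\eps_t(e)\le1/(8L)$, and \emph{fine} if $\eps_t(e)\le\eps_0$. A state is \emph{reached} in an episode if the trajectory gets to it using known edges only. Cutting trajectories at edges without a relative estimate is also done in \cite{LT26}.

\paragraph{Estimated Reach Probabilities}
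Give each path of known edges from $s_0$ to $s$ the weight $\prod\pi_t(a|s')\widehat P_t(s',a,s'')$, where the product is over its edges $(s',a,s'')$. Let $u_t(s)$ be the total weight, with $u_t(s_0)=1$. Let $\phi_t(e|s)$ be the fraction of this weight on paths that contain $e$, and zero if $u_t(s)=0$. Both quantities depend on $\pi_t$ only in the layers before $s$, and dynamic programming computes them. Finally, put
\[
h_t(e)=\I\{e\text{ known}\}\min\{\eps_t(e),\ \eps_t(e)^2/\eps_0\},\qquad \chi_t(s)=2\sum_e\phi_t(e|s)h_t(e)\le\frac14 .
\]

\section{Achieving $\ot(L\sqrt{SAT}+\beta_1\CP)$ with Known $\CP$}\label{sec:known}

We start with an idealized scheme, in which there is no corruption and the probability $q_t(s)$ of reaching $s$ is available. After an episode, each state on the trajectory receives a return $R$ and reports a number $G$ to its predecessor. The learner's loss is the report of $s_0$ plus the amounts $R-G$ withheld on the way.

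Give each pair $(s,a)$ an \emph{account}. When $s$ is reached, credit the account with $x(a)/q_t(s)$, where $x(a)$ is an unbiased estimate of the mean return of $a$ minus the mean report. If no account becomes negative, then over time no state reports more than any of its actions returns. The report of $s_0$ is then optimistic, as in V-learning \cite{JLWY21}, and the regret is essentially at most the total amount withheld. To keep this amount small, we play actions with probabilities inversely proportional to their balances, and withhold when balances are low. This is the potential-based strategy \cite{CL03} for the log-barrier. Two issues stand between this scheme and an algorithm.

\paragraph{First Issue}
We know $u_t(s)$, but not $q_t(s)$. With $\xi_t(e)=P(e)/\widehat P_t(e)-1$, a first-order expansion reads
\[
\frac1{q_t(s)}\approx\frac1{u_t(s)}\Big(1-\sum_e\phi_t(e|s)\xi_t(e)\Big).
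\]
Paying for the unknown linear term by its confidence width costs about $\sqrt n$ for an edge used $n$ times. These costs add up to $S\sqrt{AT}$.

\paragraph{Solution: Accounts in a Second-Order Cone}
The expansion is an inner product between a known vector and an unknown one. We therefore credit the account with the known vector, and require the balance to be nonnegative for every plausible value of the unknown one. This is a regret guarantee for many reweightings of time, in the spirit of \cite{BM07}. When the plausible values form a Euclidean ball, the requirement says that the account lies in a second-order cone.

Index the coordinates of $\mathbb R^K$ by pairs $(e,r)$ with $e\in W$ and $0\le r\le\log_2T$, and let $\mathbf e_{e,r}$ be the unit vectors. For $w=(w_0,\bar w)$ and $d=(d_0,\bar d)$ in $\mathbb R\times\mathbb R^K$, let
\[
[w,d]=w_0d_0-\langle\bar w,\bar d\rangle,\qquad\mathcal C=\{w:w_0>\|\bar w\|_2\},\qquad\Psi(w)=\ln[w,w].
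\]
The function $-\Psi$ is the standard barrier for $\mathcal C$ \cite{NN94}. In place of $1/q_t(s)$ we use
\begin{equation}\label{eq:d}
d_t(s)=\frac{1-\chi_t(s)}{u_t(s)}\Big(1,\ \frac1{2\sqrt L}\sum_{e\text{ fine}}\phi_t(e|s)\,\mathbf e_{e,r_t(e)}\Big).
\end{equation}
This vector satisfies $\|\bar d\|_2\le d_0/2$, because $\sum_e\phi_t(e|s)^2\le\sum_e\phi_t(e|s)\le L$. Along such directions, $\Psi$ is as good as a scalar logarithm, whatever the dimension.

\begin{lemma}\label{lem:cone}
Let $w\in\mathcal C$, $d_0>0$, $\|\bar d\|_2\le d_0/2$ and $\psi=2[w,d]/[w,w]$. Then $\psi\ge d_0/\sqrt{[w,w]}$. If $1+\psi x>0$, then $w+xd\in\mathcal C$ and $\Psi(w+xd)\ge\Psi(w)+\ln(1+\psi x)$.
\end{lemma}

The number $\chi_t(s)$ covers the second-order terms and the edges that are known but not yet fine. We pay for it by shrinking the report of $s$ by the factor $1-2\chi_t(s)$.

\paragraph{Second Issue}
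Corruption moves the probability of reaching $s$ by up to $C_t$. Importance weighting turns this into a bias of order $LC_t/u_t(s)$, as observed in \cite{JLRCWL23}.

\paragraph{Solution: Closing States}
We use a variant of the amortized bonus of \cite{JLRCWL23}. Add $1$ to every loss, which leaves the regret unchanged. In some episodes a state is \emph{closed}: it reports zero and its accounts are frozen. Each such episode yields at least one unit of optimism. Let $m_t(s)$ be the number of episodes before $t$ in which $s$ was closed. We declare $s$ \emph{open} when $u_t(s)m_t(s)\ge4L\theta$. The optimism already collected then covers the bias from $\theta$ units of corruption.

\paragraph{Two Reporting Rules}
An open state measures how low its balances are by a number $Z_t(s)$, defined in Algorithm~1 through weights $\gamma_t(s,a)$. It remains to choose these weights, the report $G_k$ of an open state $s_k$, and a baseline $b_k$. The temporal-difference mode (TD) uses
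\begin{equation}\label{eq:td}
\gamma_t(s,a)=\gamma:=8L\sqrt{\tfrac T{SA}},\qquad b_k=G_k=\min\Big\{2(L-k),\ \max\big\{0,\tfrac\gamma2(1-Z_t(s_k))\big\}\Big\}.
\end{equation}
This report does not depend on the return. Its slope makes the second-order terms of the analysis telescope along a trajectory, and its clipping works as in defensive forecasting \cite{VTS05}. (Temporal-difference errors also appear, in a different role, in \cite{LT26,Z26}.) The Monte Carlo mode (MC) uses
\begin{equation}\label{eq:mc}
\gamma_t(s,a)=8L\sqrt{1+N_t(s,a)},\qquad b_k=0,\qquad G_k=R_k\,\I\{Z_t(s_k)\le1\},
\end{equation}
where $N_t(s,a)=\sum_{t'<t}\big(\I_{t'}(s,a)-\I_{t'}(s)\pi_{t'}(a|s)\big)^2$. These weights are modeled on the adaptive log-barrier of Ito \cite{I21}.

\begin{framed}
\noindent\textbf{Algorithm 1: Cone Accounts (with a guess of $\CP$)}

\noindent\textbf{Input:} $\theta\ge1$ and a mode, TD or MC. \textbf{Initialize:} $w_1(s,a)=(1,0)$ for all $(s,a)$.

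\noindent In episode $t$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Go through the states layer by layer, computing $u_t(s)$, $\phi_t(\cdot|s)$ and $\chi_t(s)$. If $u_t(s)m_t(s)<4L\theta$, then $s$ is closed and $\pi_t(\cdot|s)$ is uniform. Otherwise $s$ is open, and
\[
\psi_t(s,a)=\frac{2[w_t(s,a),d_t(s)]}{[w_t(s,a),w_t(s,a)]},\quad Z_t(s)=\sum_a\gamma_t(s,a)\psi_t(s,a),\quad\pi_t(a|s)=\frac{\gamma_t(s,a)\psi_t(s,a)}{Z_t(s)}.
\]
\item Run $\pi_t$. Set $Y_L=0$, and for $k=L-1,\dots,0$ set
\[
R_k=1+\ell_t(s_k,a_k)+\I\{e_k\text{ known}\}\,Y_{k+1},\qquad Y_k=(1-2\chi_t(s_k))\,G_k .
\]
Here $G_k=0$ if $s_k$ is closed, and $G_k$ is given by \eqref{eq:td} or \eqref{eq:mc} otherwise.
\item For each $s_k$ that is open and reached, and each action $a$, set
\[
w_{t+1}(s_k,a)=w_t(s_k,a)+x_k(a)\,d_t(s_k),\qquad x_k(a)=\frac{\I\{a=a_k\}}{\pi_t(a|s_k)}(R_k-b_k)+b_k-G_k .
\]
Leave the other accounts unchanged. Update the counters and edge estimates.
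\end{enumerate}
\end{framed}

The next section runs Algorithm~1 on adaptively chosen subsets of the episodes, so we state its guarantee in that generality.

\begin{definition}\label{def:adm}
A run of Algorithm~1 is \emph{admissible up to} a random time $\sigma\le T$ if the following holds for some filtration $(\F_t)$. The episodes before $t$, the pair $(P_t,\ell_t)$ and the event $\{t\le\sigma\}$ are $\F_t$-measurable. Given $\F_t$, trajectory $t$ is drawn from $(P_t,\pi_t)$. Finally, $\sum_{t\le\sigma}C_t\le\theta$, where $C_t$ is measured from a fixed transition $P$.
\end{definition}

\begin{theorem}\label{thm:base}
There is an absolute constant $c_0\ge1$ such that, for every run admissible up to $\sigma$ and every policy $\pi$,
\[
\E\Big[\sum_{t\le\sigma}\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\Big]\le c_0\big(\iota\,\E[\Gamma]+\beta_0+\beta_1\theta\big),\qquad
\Gamma=\begin{cases}L\sqrt{SAT}&\text{in mode TD},\\ L\sum_{s,a}\sqrt{N_{\sigma+1}(s,a)}&\text{in mode MC}.\end{cases}
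\]
\end{theorem}

The proof is in Appendix~\ref{app:known}. Mode TD with $\theta=\CP+1$ gives $\Reg_T=O(\iota L\sqrt{SAT}+\beta_0+\beta_1\CP)$.

\section{Achieving $\ot(L\sqrt{SAT}+\beta_1\CP)$ with Unknown $\CP$}\label{sec:unknown}

We let a master algorithm choose among the guesses $2^j$, for $0\le j<M:=1+\lceil\log_2(2LT)\rceil$. Its distribution $p_t$ lies in $\Omega=\{p:\sum_jp_j=1,\ p_j\ge1/(MT)\}$. The construction has two layers, as in \cite{JLRCWL23}. The bottom layer is theirs, and our changes are in the top layer.

\paragraph{Bottom Layer (Equalizing the Feedback Probability)}
We use the STABILISE procedure of \cite{JLRCWL23}. Guess $j$ owns one instance $(j,i)$ of Algorithm~1 for each dyadic level $2^{-i}$ of $p_{t,j}$. While this instance is in charge, it receives the episode with probability exactly $2^{-i}$. It therefore sees about $2^{-i}\CP$ units of corruption.

\paragraph{Top Layer (Paying Only for Disagreement)}
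The master is log-barrier mirror descent with a bonus for guesses whose probability has dropped, as in Corral \cite{ALNS17,FGMZ20}. Such a master normally costs $\sqrt T$ for two reasons, and we address each.

First, its loss estimates are noisy even when all guesses propose the same policy. We can see the proposed policies $\pi_{t,j}$, so we use the likelihood-ratio estimator of Exp4 \cite{ACFS02}, whose variance is small for similar policies \cite{ECMR24}. Let $\Lambda_t$ be the total loss of trajectory $t$, and let
\begin{equation}\label{eq:post}
g_{t,j}=\frac{p_{t,j}\prod_k\pi_{t,j}(a_k|s_k)}{\sum_lp_{t,l}\prod_k\pi_{t,l}(a_k|s_k)},\qquad\nu_t=\|g_t-p_t\|_1 .
\end{equation}
Thus $g_t$ is the posterior of the chosen guess given the trajectory. The transition probabilities cancel in it, so corruption does not bias the estimator.

Second, the bonus must be as large as the regret of the base algorithm, which is not known in advance. In mode MC, Theorem~\ref{thm:base} makes a bound on this regret observable. We apply a doubling trick to
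\[
\Gamma_t=L\sqrt{\textstyle\sum_{t'\le t}\nu_{t'}}+L\sum_{s,a}\sqrt{\textstyle\sum_{t'\le t}\big(\I_{t'}(s,a)-\I_{t'}(s)\pi_{t'}(a|s)\big)^2},
\]
where $\pi_{t'}$ is the executed policy and the sums are never reset. Once the budget reaches the minimax rate, we switch to mode TD for good.

\begin{framed}
\noindent\textbf{Algorithm 2: Master (with Unknown $\CP$)}

\noindent\textbf{Initialize:} the budget $B=9\beta_0$.

\noindent\textbf{At the start of a phase:} choose mode MC if $B<L\sqrt{SAT}$, and mode TD otherwise. Set $D=24c_0\iota B$, make $p$ uniform, and reset $\rho$ to zero. For $j<M$ and $0\le i\le\lceil\log_2(MT)\rceil$, start a fresh instance $(j,i)$ of Algorithm~1 in the chosen mode, with $\theta=2^{j-i+1}+8L\iota$.

\noindent In episode $t$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item For each $j$, set $i_{t,j}=\lceil\log_2(1/p_{t,j})\rceil$ and $\rho_{t,j}=\max\{\rho_{t-1,j},1/p_{t,j}\}$. Let $\pi_{t,j}$ be the policy that instance $(j,i_{t,j})$ would play next.
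\item Draw $j\sim p_t$, and toss a coin with success probability $2^{-i_{t,j}}/p_{t,j}$. Run $\pi_t=\pi_{t,j}$. On success, give the episode to instance $(j,i_{t,j})$. No other instance advances.
\item For all $j$, set $f_{t,j}=(g_{t,j}/p_{t,j}-1)\Lambda_t-D(\rho_{t,j}-\rho_{t-1,j})$. Update
\[
p_{t+1}=\arg\min_{p\in\Omega}\ \frac{\langle p,f_t\rangle}{4D}+\sum_j\Big(\frac{p_j}{p_{t,j}}-1-\ln\frac{p_j}{p_{t,j}}\Big).
\]
\item If the mode is MC and $\Gamma_t>B$, double $B$ and start a new phase.
\end{enumerate}
\end{framed}

The only inputs are $T$ and the state and action spaces. Each episode takes time polynomial in $S$, $A$ and $\log T$. Appendix~\ref{app:unknown} proves the following.

\begin{theorem}\label{thm:master}
Let $\bar n(s,a)=\E[\sum_t\I_t(s,a)]$. For every deterministic policy $\pi^\star$, Algorithm~2 satisfies
\[
\Reg_T=O\bigg(\iota^3\min\Big\{L\sqrt{SAT},\ L\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{\bar n(s,a)}\Big\}+\iota^3\beta_0+\iota^2\beta_1\CP\bigg).
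\]
\end{theorem}

\section{Gap-Dependent Refinements with Unknown $\CP$}\label{sec:gap}

We use the same gap condition as \cite{JLRCWL23}. It asks for a deterministic policy $\pi^\star$, gaps $\Delta(s,a)\in(0,L]$ and a number $\CL\ge0$ with
\begin{equation}\label{eq:gap}
\E\Big[\sum_t\langle q^{P,\pi_t}-q^{P,\pi^\star},\ell_t\rangle\Big]\ge\E\Big[\sum_t\sum_s\sum_{a\ne\pi^\star(s)}q^{P,\pi_t}(s,a)\Delta(s,a)\Big]-\CL .
\end{equation}
The standard example is i.i.d.\ losses with unique optimal actions, corrupted by a total amount of order $\CL$. There $\Delta$ is the gap of the optimal $Q$-function. We write $\Delta_{\min}$ for the smallest gap.

No new algorithm is needed. Theorem~\ref{thm:master} bounds the regret by the numbers of suboptimal actions, and \eqref{eq:gap} bounds these numbers by the regret. The self-bounding argument of \cite{WL18,ZS19} then gives our main result, proved in Appendix~\ref{app:gap}.

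\begin{theorem}\label{thm:main}
Without knowledge of $\CP$, $\CL$ or the gaps, Algorithm~2 always satisfies
\[
\Reg_T=O\big(L\sqrt{SAT}\log^3T\big)+\ot\big(L^2S^2A\,\CP+L^{5/2}S^3A^{3/2}\big).
\]
Under Condition~\eqref{eq:gap}, with $U=\sum_s\sum_{a\ne\pi^\star(s)}L^2/\Delta(s,a)$, it also satisfies
\[
\Reg_T=O\big(U\log^6T+\sqrt{U\CL}\log^3T\big)+\ot\big(L^2S^2A\,\CP+L^{5/2}S^3A^{3/2}\big).
\]
\end{theorem}

The second bound holds against the best fixed policy. The gap-dependent bound of \cite{JLRCWL23} is stated against $\pi^\star$, which need not be the best policy under corruption.

\section{Conclusions}

Corrupted transitions cost only an additive term on top of both the minimax rate and the gap-dependent rate available for known transitions, even when the amount of corruption is unknown. We do not know whether the coefficient $L^2S^2A$ of $\CP$ is optimal. Determining it, reducing the logarithmic factors, and obtaining high-probability bounds remain open.

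\appendix

\section{Omitted Details for Section~\ref{sec:known}}\label{app:known}

We write $\E_t$ for expectation given $\F_t$, and $\Psi_t(s,a)$ for $\Psi(w_t(s,a))$. Backward induction on $k$ gives
\[
1\le R_k\le2(L-k),\qquad0\le Y_k\le G_k\le2(L-k).
\]
We often use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

\subsection{Properties of the Accounts}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
We have $[w,d]\ge w_0d_0-\|\bar w\|_2\|\bar d\|_2\ge w_0d_0/2$ and $w_0\ge\sqrt{[w,w]}$. This proves the first claim. Since $[d,d]\ge0$,
\[
[w+xd,w+xd]=[w,w]+2x[w,d]+x^2[d,d]\ge[w,w](1+\psi x)>0 .
\]
The quadratic form is likewise positive on the whole segment from $w$ to $w+xd$. So the first coordinate cannot vanish on this segment, and $w+xd\in\mathcal C$. Taking logarithms gives the last claim.
\end{proof}

\begin{lemma}\label{lem:step}
All accounts stay in $\mathcal C$, so Algorithm~1 is well defined and its policies have full support. Let $s=s_k$ be open and reached in episode $t$, and put $J=\sum_a\gamma_t(s,a)\big(\Psi_{t+1}(s,a)-\Psi_t(s,a)\big)$. Then
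\begin{align}
R_k-G_k&\le J+(R_k^2-G_k^2)/\gamma&&\text{in mode TD},\label{eq:steptd}\\
R_k-G_k&\le2J+8L^2\sum_a\frac{(\I\{a=a_k\}-\pi_t(a|s))^2}{\gamma_t(s,a)}&&\text{in mode MC}.\label{eq:stepmc}
\end{align}
\end{lemma}

\begin{proof}
Drop the indices $t,k,s$, and write $a^\circ$ for the action played. In each case below we find $\psi(a)x(a)\ge-1/4$ for all $a$. So Lemma~\ref{lem:cone} applies and, by induction on $t$, keeps the accounts in $\mathcal C$. We use $\psi(a)=Z\pi(a)/\gamma(a)$ and $\gamma(a)\ge8L$.

\emph{Mode TD.} Let $\delta=R-G$. Only the account of $a^\circ$ moves, and $\psi(a^\circ)x(a^\circ)=Z\delta/\gamma$. Put $\bar Z=1-2G/\gamma\in[1/2,1]$. We claim that $Z\delta\ge\bar Z\delta$. If \eqref{eq:td} does not clip, then $Z=\bar Z$. If it clips at $0$, then $Z\ge\bar Z$ and $\delta\ge0$. If it clips at $2(L-k)$, then $Z\le\bar Z$ and $\delta\le0$. This proves the claim. Since $|\bar Z\delta/\gamma|\le1/4$,
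\[
J\ge\gamma\ln\Big(1+\frac{\bar Z\delta}\gamma\Big)\ge\bar Z\delta-\frac{\delta^2}\gamma=\delta-\frac{2G\delta+\delta^2}\gamma=\delta-\frac{R^2-G^2}\gamma .
\]

\emph{Mode MC with $Z>1$.} Here $G=0$ and only the account of $a^\circ$ moves. We have $\psi(a^\circ)x(a^\circ)=ZR/\gamma(a^\circ)\ge R/\gamma(a^\circ)$. Hence $J\ge\gamma(a^\circ)\ln(1+R/\gamma(a^\circ))\ge R/2$.

\emph{Mode MC with $Z\le1$.} Here $G=R$. Put $\lambda(a)=\I\{a=a^\circ\}-\pi(a)$. Then $\psi(a)x(a)=ZR\lambda(a)/\gamma(a)\in[-1/4,1/4]$. As $\sum_a\lambda(a)=0$, we get $J\ge-4L^2\sum_a\lambda(a)^2/\gamma(a)$.
\end{proof}

\subsection{Accuracy of the Importance Weights}

\begin{lemma}\label{lem:conf}
In an admissible run, with probability at least $1-T^{-6}$, we have $|\xi_t(e)|\le\eps_t(e)$ for all $t\le\sigma$ and all edges $e$ known in episode $t$.
\end{lemma}

\begin{proof}
Fix $e=(s,a,s')$ and $n=2^r$ such that $\lambda:=3\sqrt{\iota/n}\le1/2$. Smaller values of $n$ cannot make $e$ known. Let $n_t$ count the traversals of $e$ in the first $t$ episodes, and let $\mu_t=\sum_{t'\le t}\I_{t'}(s,a)P_{t'}(e)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\lambda(n_t-\mu_t)-\lambda^2\mu_t)$ are supermartingales. By Ville's inequality, with probability at least $1-2T^{-9}$, we have $|n_t-\mu_t|\le\lambda\mu_t+9\iota/\lambda$ for all $t$.

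Consider the episode $t\le\sigma$, if any, in which $n_t$ reaches $n$. There $|n-\mu_t|\le6\sqrt{n\iota}+|n-\mu_t|/2$, so $|n-\mu_t|\le12\sqrt{n\iota}$. If $(s,a)$ has been visited $n'$ times by then, admissibility gives $|\mu_t-n'P(e)|\le\theta$. Hence $|n'P(e)/n-1|\le12\sqrt{\iota/n}+\theta/n$. A union bound over the $K\le T^2$ pairs $(e,r)$ finishes the proof.
\end{proof}

From now on, we decrease $\sigma$ so that the run stops just before the first episode in which the inequality of Lemma~\ref{lem:conf} fails. The run remains admissible, $\Gamma$ does not increase, and the expected regret changes by at most $LT\cdot T^{-6}\le1$. So we may assume that this inequality holds for all $t\le\sigma$.

Let $q_t(s)$ and $q_t'(s)$ be the probabilities that $\pi_t$ reaches $s$ (through known edges) under $P$ and under $P_t$. By \eqref{eq:swap},
\begin{equation}\label{eq:qq}
|q_t'(s)-q_t(s)|\le C_t,\qquad\sum_s|q_t'(s)-q_t(s)|\le LC_t .
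\end{equation}
For a path of known edges, let $X=\sum_e\eps_t(e)\le1/8$, summed over its edges. Then
\begin{equation}\label{eq:ratio}
\frac{\text{probability of the path under }(P,\pi_t)}{\text{weight of the path}}=\prod_e(1+\xi_t(e))\in[1-X,\exp(X)]\subseteq\Big[\frac78,\frac87\Big].
\end{equation}
In particular, $\frac78u_t(s)\le q_t(s)\le\frac87u_t(s)$.

\begin{lemma}\label{lem:lin}
There is a random vector $\zeta=(1,\bar\zeta)$ with $\|\bar\zeta\|_2\le1$ such that the following holds for all $t\le\sigma$ and all open $s$. The number $\omega_t(s):=\langle d_t(s),\zeta\rangle$ is determined by $\F_t$, and
\[
0\le\omega_t(s)\le\frac9{8u_t(s)},\qquad1-2\chi_t(s)\le q_t(s)\,\omega_t(s)\le1 .
\]
\end{lemma}

\begin{proof}
If $e$ is fine with $r_t(e)=r$ in some episode $t\le\sigma$, set $\bar\zeta_{e,r}=-2\sqrt L\,\xi_t(e)$. This value is the same for all such $t$, because $\widehat P(e)$ changes only together with $r(e)$. Set the other coordinates to zero. Then $\|\bar\zeta\|_2^2\le4LK\eps_0^2\le1$.

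Fix $t$ and $s$, and drop them from the notation. Let $y$ and $z$ be the sums of $\phi(e)\xi(e)$ over the fine edges and over the other known edges. By \eqref{eq:d}, $\omega=(1-\chi)(1-y)/u$. This expression is $\F_t$-measurable, although $\zeta$ is not.

Let $\E_*$ average over the paths of known edges to $s$, in proportion to their weights. We have $|y|\le\E_*X\le1/8$, which gives the first pair of inequalities. Along any such path, $|\prod(1+\xi)-1-\sum\xi|\le\exp(X)-1-X\le X^2$. Therefore $q/u=1+y+z+z'$ with $|z'|\le\E_*X^2$.

Every known edge has $L\eps(e)^2\le h(e)/8$, since both $\eps(e)$ and $\eps_0$ are at most $1/(8L)$. By Cauchy--Schwarz, $y^2\le\E_*X^2\le L\sum_e\phi(e)\eps(e)^2\le\chi/16$, where the sum is over known edges. A known edge that is not fine has $h(e)=\eps(e)$, so $|z|\le\chi/2$. Thus
\[
\Big|\frac qu(1-y)-1\Big|=\big|(z+z')(1-y)-y^2\big|\le\frac98\Big(\frac\chi2+\frac\chi{16}\Big)+\frac\chi{16}\le\chi .
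\]
Multiplying by $1-\chi$ shows that $(1-\chi)^2\le q\omega\le1-\chi^2$.
\end{proof}

\subsection{Optimism of the Reports}

Given $\F_t$, the numbers $R_k,G_k,Y_k$ depend only on the part of the trajectory from $s_k$ onward. For $s\in\mathcal S_k$, let $\bar G_t(s)$ and $V_t(s)$ be the means of $G_k$ and $Y_k$ for a trajectory started at $s$ under $(P_t,\pi_t)$. Let $Q_t(s,a)$ be the mean of $R_k$ for one started at $(s,a)$. With $V_t(s_L)=0$, we have
\begin{equation}\label{eq:bell}
V_t(s)=(1-2\chi_t(s))\bar G_t(s),\qquad1\le Q_t(s,a)\le1+\ell_t(s,a)+\sum_{s'}P_t(s'|s,a)V_t(s').
\end{equation}
The baseline $b_k$ is determined by $\F_t$ and $s_k$. By the Markov property, for open $s$,
\begin{equation}\label{eq:unb}
\E_t\big[\I\{s\text{ reached}\}\,x_k(a)\big]=q_t'(s)\big(Q_t(s,a)-\bar G_t(s)\big).
\end{equation}

\begin{lemma}\label{lem:opt}
For every policy $\pi$, we have $\E\big[\sum_{t\le\sigma}(V_t(s_0)-L-\ell_t(\pi))\big]\le L+3L\theta$.
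\end{lemma}

\begin{proof}
Fix $(s,a)$, and let $\mathcal T$ be the set of episodes $t\le\sigma$ in which $s$ is open. The final account lies in $\mathcal C$ and $\|\bar\zeta\|_2\le1$. Hence, on every sample path,
\[
0\le\langle w_{\sigma+1}(s,a),\zeta\rangle=1+\sum_{t\in\mathcal T}\I\{s\text{ reached}\}\,x_k(a)\,\omega_t(s).
\]
Both $\{t\in\mathcal T\}$ and $\omega_t(s)$ are determined by $\F_t$. So \eqref{eq:unb} gives
\[
\E\Big[\sum_{t\in\mathcal T}q_t'(s)\,\omega_t(s)\big(\bar G_t(s)-Q_t(s,a)\big)\Big]\le1 .
\]
For $t\in\mathcal T$, we use Lemma~\ref{lem:lin}, the bounds $0\le\bar G_t,Q_t\le2L$, and \eqref{eq:qq}. Omitting the arguments,
\[
V_t-Q_t\le q_t\omega_t(\bar G_t-Q_t)\le q_t'\omega_t(\bar G_t-Q_t)+2L\omega_tC_t .
\]
Since $s$ is open, $2L\omega_t(s)\le9L/(4u_t(s))\le m_{\sigma+1}(s)/\theta$. So the last terms sum to at most $m_{\sigma+1}(s)$. In each of the $m_{\sigma+1}(s)$ episodes in which $s$ is closed, $V_t(s)-Q_t(s,a)\le-1$. These two contributions cancel, and
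\begin{equation}\label{eq:local}
\E\Big[\sum_{t\le\sigma}\big(V_t(s)-Q_t(s,a)\big)\Big]\le1 .
\end{equation}
Telescoping over the layers, and then using \eqref{eq:bell} and $0\le V_t\le 2L$,
\begin{align*}
V_t(s_0)&=\sum_{s,a}q^{P,\pi}(s,a)\Big(V_t(s)-\sum_{s'}P(s'|s,a)V_t(s')\Big)\\
&\le\sum_{s,a}q^{P,\pi}(s,a)\big(V_t(s)-Q_t(s,a)\big)+L+\langle q^{P,\pi},\ell_t\rangle+2LC_t .
\end{align*}
By \eqref{eq:swap}, $\langle q^{P,\pi},\ell_t\rangle\le\ell_t(\pi)+LC_t$. The weights $q^{P,\pi}(s,a)$ are deterministic and sum to $L$. Summing over $t\le\sigma$ and applying \eqref{eq:local} proves the lemma.
\end{proof}

\subsection{Bounding the Amount Withheld}

In a given episode, let $s_0,\dots,s_{\kappa-1}$ be the nonterminal states that are reached. If $\kappa<L$, then $e_{\kappa-1}$ is not known. By the definition of $R_k$,
\[
\sum_{k<\kappa}(R_k-Y_k)=\sum_{k<\kappa}\big(1+\ell_t(s_k,a_k)\big)-Y_0 .
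\]
Since $G_k-Y_k\le4L\chi_t(s_k)$, it follows that
\begin{equation}\label{eq:dec}
\begin{aligned}
L+\sum_{k<L}\ell_t(s_k,a_k)-Y_0\le{}&\underbrace{2L\,\I\{\kappa<L\}+2L\sum_{k<\kappa}\I\{s_k\text{ closed}\}+4L\sum_{k<\kappa}\chi_t(s_k)}_{\mathrm{Err}_t}\\
&+\underbrace{\sum_{k<\kappa:\ s_k\text{ open}}(R_k-G_k)}_{\mathrm{Held}_t}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:err}
$\E[\sum_{t\le\sigma}\mathrm{Err}_t]=O(\beta_0+\beta_1\theta)$.
\end{lemma}

\begin{proof}
\emph{Edges that are not known.} An edge is known for good after $O(L^2\iota+L\theta)$ traversals. So the first term sums to $O(L^3|W|\iota+L^2|W|\theta)=O(\beta_0+\beta_1\theta)$.

\emph{Closed states.} If $s$ is closed and $m_t(s)=m\ge1$, then $q_t(s)\le\frac87u_t(s)\le5L\theta/m$. Each value of $m$ occurs in at most one closed episode. By \eqref{eq:qq}, the expected sum of the second term is at most
\[
2L\big(L\theta+S+5SL\theta(1+\iota)\big)=O(\beta_1\theta).
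\]

\emph{Shrinkage.} Let $H_t=\sum_kh_t(e_k)$, a function of the trajectory with values in $[0,1]$. The number $u_t(s)\chi_t(s)$ is twice the weighted sum, over paths of known edges to $s$, of the total of $h_t$ along the path. Using \eqref{eq:ratio} twice,
\[
q_t(s)\chi_t(s)\le2\big(\tfrac87\big)^2\,\E_{P,\pi_t}\big[\I\{s\text{ visited}\}H_t\big].
\]
We sum over $s$ and apply \eqref{eq:qq} and \eqref{eq:swap}:
\[
\E_t\Big[\sum_{k<\kappa}\chi_t(s_k)\Big]=\sum_sq_t'(s)\chi_t(s)\le3L\,\E_t[H_t]+4LC_t .
\]
While $r(e)=r$, the edge $e$ is traversed at most $n=2^r$ times. Considering which of the two terms of $\eps(e)$ is larger gives $h(e)\le576\iota/(n\eps_0)+2\theta/n$. Hence $\sum_tH_t\le K(576\iota/\eps_0+2\theta)$. The third term therefore contributes $O(L^2K\iota/\eps_0+L^2K\theta)=O(\beta_0+\beta_1\theta)$.
\end{proof}

\begin{lemma}\label{lem:held}
$\E[\sum_{t\le\sigma}\mathrm{Held}_t]=O(\iota\,\E[\Gamma]+\beta_0)$.
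\end{lemma}

\begin{proof}
Let $w_0(s,a)>0$ be the first coordinate of $w_{\sigma+1}(s,a)$. At an open state, the first coordinate of $d_t(s)$ is at most $1/u_t(s)\le T/(4L)$. By \eqref{eq:unb},
\begin{equation}\label{eq:w0}
\E[w_0(s,a)]\le1+T^2/2\le T^2,\qquad\text{and also}\qquad\Psi_{\sigma+1}(s,a)\le2\ln w_0(s,a).
\end{equation}
Recall that $\Psi_1(s,a)=0$.

\emph{Mode TD.} We have $R_k\le2+G_{k+1}$ for $k<\kappa-1$, and $R_{\kappa-1}\le2$. Closed states have $G_k=0$, so including them only increases the following sum:
\[
\sum_{k<\kappa:\ s_k\text{ open}}(R_k^2-G_k^2)\le\sum_{k<\kappa}(R_k^2-G_k^2)\le4\kappa+4\sum_{1\le k<\kappa}G_k\le4L^2 .
\]
Summing \eqref{eq:steptd} gives $\sum_{t\le\sigma}\mathrm{Held}_t\le\gamma\sum_{s,a}\Psi_{\sigma+1}(s,a)+4L^2T/\gamma$. By \eqref{eq:w0} and Jensen's inequality, its expectation is at most $4\gamma SA\iota+4L^2T/\gamma=O(\iota L\sqrt{SAT})$.

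\emph{Mode MC.} We first check that $\Psi_t(s,a)\ge0$ for all $t\le\sigma+1$. An update with $Z_t(s)>1$ does not decrease $\Psi$. Consider an update with $Z_t(s)\le1$, so that $\psi_t(s,a)\le1/(8L)$. The first coordinate of $d_t(s)$ is at least $\frac34\cdot\frac78\ge\frac12$, because $u_t(s)\le\frac87$. By Lemma~\ref{lem:cone}, $[w,w]\ge16$ before the update. Since $\psi x\ge-1/4$, we have $[w,w]\ge12$ after it.

Now fix $(s,a)$ and omit it. As $\Psi_t\ge0$ and $\gamma_t$ is nondecreasing,
\[
\sum_{t\le\sigma}\gamma_t(\Psi_{t+1}-\Psi_t)\le\gamma_{\sigma+1}\Psi_{\sigma+1}\le\gamma_{\sigma+1}\big(6\iota+2w_0/T^3\big),
\]
where we used $\ln w_0\le3\iota+w_0/T^3$. Since $\gamma_{\sigma+1}\le8LT$, \eqref{eq:w0} bounds the expectation by $6\iota\,\E[\gamma_{\sigma+1}]+16L$. The increments of $N_t$ are at most $1$, so
\[
8L^2\sum_{t\le\sigma}\frac{N_{t+1}-N_t}{\gamma_t}=L\sum_{t\le\sigma}\frac{N_{t+1}-N_t}{\sqrt{1+N_t}}\le2L\sqrt{N_{\sigma+1}} .
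\]
Summing \eqref{eq:stepmc} now gives $O(\iota\,\E[\Gamma]+\iota LSA)$, and $\iota LSA\le2\beta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:base}}

Write
\[
\ell_t(\pi_t)-\ell_t(\pi)=\big(L+\ell_t(\pi_t)-V_t(s_0)\big)+\big(V_t(s_0)-L-\ell_t(\pi)\big).
\]
The first bracket is the conditional expectation of the left side of \eqref{eq:dec}. Lemmas~\ref{lem:err} and~\ref{lem:held} bound its expected sum over $t\le\sigma$. Lemma~\ref{lem:opt} bounds that of the second bracket. \qed

\section{Omitted Details for Section~\ref{sec:unknown}}\label{app:unknown}

Fix a comparator $\pi$. Let $j^\star<M$ be the smallest $j\ge0$ with $2^j\ge\CP$, so that $2^{j^\star}\le2\CP+1$. Here $\E_t$ conditions on the history before the draws of episode $t$.

In the next two subsections we consider one phase and condition on the history at its start. Sums over $t$ run over this phase, and whether $t$ belongs to it is decided before episode $t$. Let $\rho$ be the value of $\rho_{t,j^\star}$ at the end of the phase.

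One episode increases $\Gamma_t$ by at most $\sqrt2L+LSA\le9\beta_0\le B$. By induction over the phases, $\Gamma_t\le B$ when an MC phase starts and $\Gamma_t\le2B$ when it ends. In the TD phase, $L\sqrt{SAT}\le B$, and $\nu_t\le2$ always. So two facts hold in every phase:
\begin{equation}\label{eq:budget}
L^2\sum_t\nu_t\le4B^2,\qquad\text{and every instance has }\Gamma\le2B\text{ in Theorem~\ref{thm:base}}.
\end{equation}
For the second fact in mode MC, note that the counters $N$ of an instance are partial sums of those in $\Gamma_t$.

\subsection{Bottom Layer}

\begin{lemma}\label{lem:bottom}
$\E\big[\sum_t(\ell_t(\pi_{t,j^\star})-\ell_t(\pi))\big]\le\frac D2\E[\rho]+O\big(\iota\beta_1(\CP+1)\big)$.
\end{lemma}

\begin{proof}
The argument follows \cite{JLRCWL23}. Let $F_{t,i}$ indicate that instance $(j^\star,i)$ receives episode $t$. Then $\E_t[F_{t,i}]=2^{-i}\I\{i_{t,j^\star}=i\}$. The number $\delta_t=\ell_t(\pi_{t,j^\star})-\ell_t(\pi)$ is determined before the draws of episode $t$, so
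\begin{equation}\label{eq:split}
\E\Big[\sum_t\delta_t\Big]=\sum_i2^i\,\E\Big[\sum_tF_{t,i}\delta_t\Big].
\end{equation}
Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\E_t[\exp(F_{t,i}C_t/(2L))]\le\exp(2^{1-i}C_t/(2L))$. By Markov's inequality, $\sum_tF_{t,i}C_t$ exceeds the parameter $\theta=2^{j^\star-i+1}+8L\iota$ of the instance with probability at most $T^{-4}$.

View the episodes that the instance receives as a run of Algorithm~1. As its $n$-th $\sigma$-field, take the whole history up to and including the coin of its $n$-th episode. Stop the run when its episodes are exhausted, or just before its corruption would exceed $\theta$. Each coin is tossed before the trajectory is drawn, so this run is admissible. We apply Theorem~\ref{thm:base} conditionally on the first of these $\sigma$-fields, on the event that the instance is used at all. By \eqref{eq:budget} and $\beta_0+8L\iota\beta_1\le9\beta_0\le B$, the resulting bound is at most $3c_0\iota B+c_0\beta_12^{j^\star-i+1}$. Hence
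\[
\E\Big[\sum_tF_{t,i}\delta_t\Big]\le\frac D8\,\PP\big[(j^\star,i)\text{ is used}\big]+c_0\beta_12^{j^\star-i+1}+LT^{-3}.
\]
A used instance has $2^i\le2\rho$, so the sum of $2^i$ over used instances is at most $4\rho$. There are $O(\iota)$ levels, and $\sum_i2^i\le4MT$. Substituting into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Top Layer}

Let $\PP_{t,j}$ be the law of a trajectory under $(P_t,\pi_{t,j})$. Given the past, the executed trajectory $\tau$ has law $\bar\PP_t=\sum_jp_{t,j}\PP_{t,j}$. By \eqref{eq:post}, $g_{t,j}/p_{t,j}=\PP_{t,j}(\tau)/\bar\PP_t(\tau)$. Therefore
\begin{equation}\label{eq:exp4}
\E_t\Big[\Big(\frac{g_{t,j}}{p_{t,j}}-1\Big)\Lambda_t\Big]=\ell_t(\pi_{t,j})-\E_t[\ell_t(\pi_t)],\qquad\E_t[\nu_t]=\sum_jp_{t,j}\|\PP_{t,j}-\bar\PP_t\|_1 .
\end{equation}

\begin{lemma}\label{lem:top}
$\E\big[\sum_t(\ell_t(\pi_t)-\ell_t(\pi_{t,j^\star}))\big]\le O(\iota^3B)-\frac D2\E[\rho]$.
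\end{lemma}

\begin{proof}
Let $\alpha_{t,j}=p_{t,j}(\rho_{t,j}-\rho_{t-1,j})=1-\rho_{t-1,j}/\rho_{t,j}\in[0,1]$. In the first episode of the phase $\rho_{t,j}=M$, and it never exceeds $MT$. Using $1-x\le\ln(1/x)$, we get $\sum_t\alpha_{t,j}\le1+\iota$.

We have $p_{t,j}f_{t,j}=(g_{t,j}-p_{t,j})\Lambda_t-D\alpha_{t,j}$. With $\eta=1/(4D)$, this gives $|\eta p_{t,j}f_{t,j}|\le1/2$. Under this condition, log-barrier mirror descent started from the uniform distribution satisfies, for every $p^\circ\in\Omega$,
\begin{equation}\label{eq:omd}
\sum_t\langle p_t-p^\circ,f_t\rangle\le\frac1\eta\sum_j\ln\frac1{Mp^\circ_j}+\eta\sum_t\sum_jp_{t,j}^2f_{t,j}^2 .
\end{equation}
This standard bound (see \cite{ALNS17}) follows from the three-point inequality for Bregman divergences, together with the coordinatewise estimate
\[
\sup_{x>0}\Big\{\eta f(p-x)-\Big(\frac xp-1-\ln\frac xp\Big)\Big\}=\eta pf-\ln(1+\eta pf)\le(\eta pf)^2 .
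\]

Take $p^\circ_j=(1-\frac1T)\I\{j=j^\star\}+\frac1{MT}$. We use $\|g_t-p_t\|_2^2\le\nu_t$ and \eqref{eq:budget}. The right side of \eqref{eq:omd} is then at most
\[
4DM\iota+\frac{8B^2+2D^2M(1+\iota)}{4D}=O(\iota^3B).
\]
On the left side, $\sum_t\langle p_t,f_t\rangle=-D\sum_{t,j}\alpha_{t,j}\ge-DM(1+\iota)$. By \eqref{eq:exp4} and $p^\circ_{j^\star}\ge1-\frac1T\ge\frac12$,
\[
\E\Big[-\sum_t\langle p^\circ,f_t\rangle\Big]\ge\E\Big[\sum_t\big(\ell_t(\pi_t)-\ell_t(\pi_{t,j^\star})\big)\Big]-L+\frac D2\E[\rho].
\]
Combining the three estimates proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

Add Lemmas~\ref{lem:bottom} and~\ref{lem:top}. The terms in $\rho$ cancel, so a phase with budget $B$ has conditional expected regret $O(\iota^3B+\iota\beta_1\CP)$. There are $O(\iota)$ phases, and their budgets sum to at most twice the last one.

Suppose the last phase is not the first, and let $B$ be its budget. The previous phase was in mode MC and exhausted its budget $B/2$. Hence $B/2\le\min\{L\sqrt{SAT},\Gamma_T\}$. In all cases,
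\begin{equation}\label{eq:total}
\E\Big[\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\Big]=O\Big(\iota^3\min\{L\sqrt{SAT},\E[\Gamma_T]\}+\iota^3\beta_0+\iota^2\beta_1\CP\Big).
\end{equation}

It remains to bound $\E[\Gamma_T]$. Let $\PP_t^\star$ be the law of a trajectory under $(P_t,\pi^\star)$. On trajectories that follow $\pi^\star$ we have $\PP_{t,j}\le\PP_t^\star$, and $\PP_t^\star$ vanishes on all others. So $\|\PP_{t,j}-\PP_t^\star\|_1$ is twice the probability that $\pi_{t,j}$ deviates from $\pi^\star$ during the episode. By \eqref{eq:exp4}, the triangle inequality and convexity,
\[
\E_t[\nu_t]\le2\sum_jp_{t,j}\|\PP_{t,j}-\PP_t^\star\|_1\le4\sum_s\sum_{a\ne\pi^\star(s)}\E_t[\I_t(s,a)].
\]
Next, conditioning on the executed policy and on the visit to $s$,
\[
\E\Big[\sum_t\big(\I_t(s,a)-\I_t(s)\pi_t(a|s)\big)^2\Big]=\E\Big[\sum_t\I_t(s)\,\pi_t(a|s)\big(1-\pi_t(a|s)\big)\Big].
\]
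This is at most $\bar n(s,a)$, and also at most $\sum_{a'\ne a}\bar n(s,a')$. We use the first bound for $a\ne\pi^\star(s)$ and the second for $a=\pi^\star(s)$. Jensen's inequality and the subadditivity of the square root give
\[
\E[\Gamma_T]\le4L\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{\bar n(s,a)} .
\]
Together with \eqref{eq:total}, this proves the theorem for a fixed loss sequence. The bound is concave in $\bar n$, so it is preserved when we average over random losses. \qed

\section{Omitted Details for Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first bound is contained in Theorem~\ref{thm:master}. For the second, we may assume $\Reg_T\ge0$. Let $\Sigma=\sum_s\sum_{a\ne\pi^\star(s)}\bar n(s,a)\Delta(s,a)$. Along a trajectory, the gaps sum to at most $L^2$ and the losses to at most $L$. Applying \eqref{eq:swap} to both sides of \eqref{eq:gap} therefore gives
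\[
\Sigma\le\Reg_T+\CL+(L^2+2L)\CP .
\]
By Cauchy--Schwarz, $L\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{\bar n(s,a)}\le\sqrt{U\Sigma}$. So Theorem~\ref{thm:master} gives, for an absolute constant $c$,
\begin{align*}
\Reg_T&\le c\iota^3\sqrt{U\CL}+c\iota^3\sqrt{U\big(\Reg_T+3L^2\CP\big)}+c\big(\iota^3\beta_0+\iota^2\beta_1\CP\big)\\
&\le c\iota^3\sqrt{U\CL}+\tfrac12c^2\iota^6U+\tfrac12\big(\Reg_T+3L^2\CP\big)+c\big(\iota^3\beta_0+\iota^2\beta_1\CP\big).
\end{align*}
Rearranging and using $L^2\le\beta_1$ yields $\Reg_T=O\big(\iota^6U+\iota^3\sqrt{U\CL}+\iota^3\beta_0+\iota^2\beta_1\CP\big)$.
\end{proof}

\end{document}
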